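# Reversal as Length Generalization: When Masked Diffusion Models Provably Recall Whole Entities in Unseen Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) trained on "$A$ is $B$" can often complete "$B$ is [**M**]". Existing theory treats single-token answers and rests on a positive correlation between forward and reverse attention scores. We show that this correlation is neither necessary nor sufficient, and we prove reverse inference from an exact symmetry of rotary position embeddings. We assume that the fields of a fact are separated by padding and that each field has its own query and key parameters. The second assumption is automatic in the usual one-layer model when the fields share no token, masks included. In this setting, a reverse query is exactly as hard for SGD as a forward query at an unseen distance. A telescoping argument then turns forward fit into reverse accuracy. Consider a one-layer softmax MDM with infinitely many frozen random heads, standard rotary frequencies, and entities made of distinct tokens. For all but polynomially many $N$, gradient flow on forward gaps $0,\dots,N$ recovers every multi-token entity in every order of the fields within a given window. The bound does not depend on the number of facts. For finite networks with all weights trained, we prove an analogous result at Langevin equilibrium that covers arbitrary fact tables. Deep encoders that share query and key projections across fields are not covered.

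## 1 Introduction

An autoregressive model (ARM) that has learned "$A$ is $B$" usually cannot produce $A$ when prompted with $B$ (Berglund et al., 2024). This *reversal curse* is weaker in masked diffusion models (Kitouni et al., 2024; Nie et al., 2025).

The paper *Breaking the Reversal Curse* (BRC) observed that random masking does not settle why. Masking supervises "[**M**] is $B$", whereas the test prompt is "$B$ is [**M**]". BRC proposed that the architecture links the two. Under a Gaussian model, it proved that rotary position embeddings (RoPE) correlate the corresponding attention scores. Jeon et al. (2026) added that both prompts read the same stored evidence, and that a forward update of this evidence lowers the reverse loss to first order.

These results concern one target token. The benchmarks ask for a name, with every token in its place, and fragmented names are a documented failure of MDMs (He et al., 2026). Correlation also points in the wrong direction here. An encoder that treats the offsets $\delta$ and $-\delta$ identically has perfect correlation, and it spells the name backwards. We therefore ask: *when does forward-only training provably give the whole correct answer to a reverse query?*

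Our answer uses the fact that RoPE represents translations by rotations. Suppose each field of a fact, such as $A$ or $B$, has its own query and key parameters, and the space between fields is padding. Moving a field is then the same as rotating its parameters. Gaussian initialization and gradient descent are both indifferent to this rotation. The learner cannot locate the gap at which one field passes another, so reversal becomes extrapolation in the gap.

The same symmetry proves that extrapolation succeeds. Extending the training gaps backwards, into reversed orders, costs exactly as much as extending them forwards. A model that fails on reverse queries must pay a fixed amount for the first extension, and hence for the second. The total cost of fitting the forward data limits how often this can happen.

Our contributions are:

- **Correlation does not decide reversal.** Reversal can fail when the correlation is arbitrarily close to one, and succeed when it is zero (Proposition 3.1).
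- **An exact equivalence.** Under the two assumptions above, reverse inference and length generalization have the same law after any number of SGD steps, at any width and depth (Theorem 4.2).
- **Reversal at convergence.** For linear models with this symmetry, the norm needed to fit the forward data bounds the number of training ranges that fail to reverse (Theorem 4.3). For a wide one-layer softmax MDM with frozen attention, distinct entity tokens and one suitable frequency, this number is polynomial and independent of the number of facts (Theorem 4.4).
- **Finite networks.** An analogous bound holds at Langevin equilibrium with all weights trained (Theorem 4.5). Two layers with field-specific queries and keys suffice for arbitrary fact tables (Corollary 4.6).

## 2 Preliminaries

### 2.1 Facts and Masked Diffusion Models

**Facts and placements.** There are $n$ facts. Each consists of $m\ge2$ strings, its *fields*, with lengths $\ell_1,\dots,\ell_m$ that sum to $L$. For instance, "$A$ is $B$" has three fields. An *example* $x$ is a fact with some of its $L$ slots masked and one masked slot chosen as the query. We write $x_v$ for the token in slot $v$, $y(x)$ for the target, and $\mathcal X$ for the finite set of examples.

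A *placement* is specified by its gaps

$$s_j=\mathrm{start}_{j+1}-\mathrm{start}_j-\ell_j,\qquad s\in\mathbb Z^{m-1}.$$

Positions outside the fields are padding, which attention ignores. Equivalently, position indices are skipped, as in Ruoss et al. (2023). The model is defined for every $s$, even when fields overlap. We train and test on

$$Q_N=\{0,\dots,N\}^{m-1},\qquad T_W=\{-W,\dots,W\}^{m-1},$$

respectively. Every placement in $Q_N$ has the forward order. The set $T_W$ contains every arrangement of the fields, in any of the $m!$ orders, that fits in $W$ positions. In particular, $T_L$ contains "$B$ is $A$".

**Training objective.** Let $z_w(x,s)$ be the logits at the query slot and $p_w(\cdot\mid x,s)$ their softmax. For a set $S$ of placements and weights $0<c_x\le1$, define

$$\mathcal L_S(w)=-\sum_{s\in S}\sum_{x\in\mathcal X}c_x\log p_w(y(x)\mid x,s).$$

The MDM objective (Sahoo et al., 2024) uses all mask patterns. When $r$ of $L'$ maskable slots are masked, its weight is $c_x=\int_0^1t^{r-1}(1-t)^{L'-r}dt$.

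**Self-attention.** With head dimension $D$, the score from slot $u$ to slot $v$ is

$$\mathbf q_u^\top\mathbf R(\delta)\mathbf k_v/\sqrt D,\qquad \delta=\mathrm{pos}(v)-\mathrm{pos}(u).$$

The RoPE matrix $\mathbf R(\delta)$ rotates the $l$-th coordinate plane by $\theta_l\delta$ (Su et al., 2024). It is the only source of positional information. The standard frequencies are $\theta_l=10000^{-2(l-1)/D}$.

**The wide one-layer MDM.** A head $\omega$ assigns independent vectors $\mathbf q_b,\mathbf k_b\sim\mathcal N(0,I_D)$ to each token $b$. Let $\alpha_v(\omega)$ be the softmax attention from the query slot to slot $v$. With infinitely many heads, the logit of token $a$ is

$$z_Y(x,s)_a=\mathbb E_\omega\sum_v\alpha_v(\omega)\,Y_{a,x_v}(\omega),\qquad \|Y\|^2=\sum_{a,b}\mathbb E_\omega Y_{a,b}(\omega)^2. \tag{1}$$

The heads are frozen, and $Y$ is trained from zero. This is the storage matrix model of Jeon et al. (2026), in the random-feature form of Fu et al. (2023).

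### 2.2 Earlier Work on the Reversal Curse

Zhu et al. (2024) derived the curse from the training dynamics of a one-layer ARM. Remedies for ARMs include reversed training text (Golovneva et al., 2024) and identity statements (Ma et al., 2026).

The closest results for MDMs are BRC and Jeon et al. (2026). Both bound the expected correlation of the scores at offsets $\pm\delta$ below by $\mathrm{Tr}\,\mathbf R(2\delta)/D$. Jeon et al. also give gradient alignment and a probability-level convergence result for a single target token in one layer. To our knowledge, no earlier theorem gives correctly ordered multi-token answers.

Our tools have several precedents. Rotating a query moves its preferred RoPE offset (Barbero et al., 2025; Singh et al., 2026). Ng (2004) used the rotation invariance of learning algorithms to prove lower bounds. Perin and Deny (2024) studied kernel prediction of a missing point on a finite group orbit. Telescoping a squared norm or a log partition function is the classical route to mistake bounds (Novikoff, 1962; Li and Long, 2002; Haussler et al., 1994). The new step is to use the RoPE symmetry to charge errors on orders that never occur in training to the cost of forward data.

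## 3 Attention Correlation Alone Does Not Decide Reversal

For independent standard Gaussian queries and keys, the scores at offsets $\delta$ and $\delta'$ have correlation $\mathrm{Tr}\,\mathbf R(\delta-\delta')/D$. The following examples separate this quantity from reverse accuracy.

**Proposition 3.1.** *Let $B$ be a single token.*

1. *Consider an encoder of any depth whose only positional signal is an attention bias depending on $|\delta|$, as in the symmetric form of ALiBi (Press et al., 2022). If its predictions on "$[\mathbf M]\cdots[\mathbf M]\,B$" spell $A_1\cdots A_\ell$, then its predictions on "$B\,[\mathbf M]\cdots[\mathbf M]$" spell $A_\ell\cdots A_1$.*
2. *Train model (1) by gradient flow on the single fact $(A_1A_2,B)$, with both tokens of $A$ masked and output vocabulary $\{A_1,A_2\}$. Use frequencies $\varepsilon\theta_l$, not all zero, so that the correlations tend to one as $\varepsilon\to0$. Fix $N$. For all small $\varepsilon$, the limiting predictions on "$B\,[\mathbf M][\mathbf M]$" are $A_2A_2$ if $N=0$, and $A_1A_2$ if $N\ge1$.*
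3. *Consider facts made of two single-token entities, with all tokens distinct and one entity masked at a time. For every $W$, there are $N$ and frequencies such that scores at distinct offsets to an entity are uncorrelated throughout $Q_N\cup T_W$, yet gradient flow for model (1) on $Q_N$ eventually answers every query in $T_W$ correctly.*

The proof is in Appendix B.6. In part 2, a second forward gap changes the answer from wrong to right while the correlations stay the same. The next section explains in general why a range of forward gaps has this effect.

## 4 Why Forward Training Yields Reversal

### 4.1 The Learner Cannot See the Order of the Fields

Call a model *gap-covariant* if, for every $\tau\in\mathbb Z^{m-1}$, there is an orthogonal map $U_\tau$ of its parameter space such that

$$z_{U_\tau w}(x,s)=z_w(x,s+\tau)\qquad\text{for all }w,\ x\in\mathcal X,\ s. \tag{2}$$

**Lemma 4.1.** *A RoPE encoder is gap-covariant in each of the following cases.*

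- *(a) Only the first layer uses RoPE, its queries and keys are token tables, and no token, masks included, occurs in two fields.*
- *(b) The depth is arbitrary, and each field has its own query and key projections in every layer. The vocabulary, the mask and all other weights may be shared.*
- *(c) There is one layer with token tables, there are two fields sharing only the mask token, and each example masks exactly one whole field.*

*Model (1) is gap-covariant under the token conditions of (a) or (c).*

Case (a) needs only one mask token if only one field is ever masked, as in "[**M**] is $B$". Otherwise each field receives its own mask token.

Let $\bar x$ be the example obtained from $x$ by spelling every field backwards, while keeping the order of the fields.

**Theorem 4.2.** *Take a finite differentiable encoder as in Lemma 4.1. Initialize its query and key parameters as i.i.d. centered Gaussians, independently of the other weights. Run SGD for a fixed number of steps, optionally with momentum and weight decay. Draw the gaps from a law $\nu$, independently of the examples.*

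1. *For every $\tau$, the logits at placement $s$ after training with $\nu$ have the same law as the logits at $s+\tau$ after training with $\nu$ translated by $\tau$.*
2. *Suppose $\nu$ is invariant under $s\mapsto N\mathbf 1-s$, as the uniform law on $Q_N$ is. Then the logits on $(x,s)$ have the same law as the logits on $(\bar x,N\mathbf 1-s)$ after training on the backward-spelled examples.*

For two fields, the placement with $B$ directly before $A$ is $s=-L$. Suppose the law of the data is unchanged by backward spelling, as it is for uniformly random names under the MDM objective. Part 2 then gives an identity between expected token accuracies:

$$\text{accuracy on the reverse query}=\text{accuracy on the forward query with gap }N+L.$$

These models have no failure specific to reversal. The argument does not apply to an ARM, where moving one field past another changes which tokens are visible.

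### 4.2 Fitting the Forward Data Forces Reversal

We now show that the extrapolation succeeds. Suppose the logits are linear in a Hilbert space parameter $w$. Write

$$z_w(x,s)_{y(x)}-z_w(x,s)_a=\langle w,\psi_{x,a}(s)\rangle,\qquad\|\psi_{x,a}(s)\|\le\rho.$$

Define the cost of the forward data by

$$\mathcal C(N)=\min\big\{\|w\|^2:\ \langle w,\psi_{x,a}(s)\rangle\ge1\text{ for all }x,\ a\ne y(x),\ s\in Q_N\big\}.$$

Call $N$ *good* if gradient flow on $\mathcal L_{Q_N}$ from zero gives $p_{w(t)}(y(x)\mid x,s)\to1$ for all $x\in\mathcal X$ and $s\in T_W$.

**Theorem 4.3.** *Let the model be linear and gap-covariant, with $\mathcal C(N_{\max}+W)<\infty$. An integer $N\in[W,N_{\max}]$ is good whenever*

$$\mathcal C(N+W)-\mathcal C(N)<\rho^{-2}. \tag{3}$$

*At most $W\rho^2\,\mathcal C(N_{\max}+W)$ integers in this range are not good.*

Both costs in (3) refer to forward sentences, so reverse accuracy can be certified without evaluating a reversed sentence. If $\mathcal C(N)=o(N)$, the good ranges have density one. If $\mathcal C$ is bounded, only finitely many ranges fail.

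### 4.3 One-Layer MDMs Recall Whole Entities

**Setup.** Each field is an *entity* or a *connective*, and at least two are entities. Entity tokens are distinct across all facts and slots, and they form the output vocabulary. A connective, such as "is", is common to all facts and is never masked. Each entity field has its own mask token, and different fields share no token.

Fix any family of mask patterns, and apply it to all facts with the same weights. Taking all patterns on the entity slots gives the MDM objective.

**Theorem 4.4.** *Suppose some RoPE frequency lies in $[1/L,2/L]$. There is an absolute constant $C$ such that, for every $W$, all but at most*

$$C\,W D L^{16}$$

*integers $N\ge W$ have the following property. Along gradient flow for model (1) on $\mathcal L_{Q_N}$,*

$$p_{Y(t)}(y(x)\mid x,s)\to1$$

*for every $s\in T_W$ and every example $x$ with a visible entity token.*

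*The same holds with a single mask token in case (c) of Lemma 4.1. For two single-token entities masked one at a time, the bound improves to $8WL^2$ and holds for arbitrary frequencies.*

Standard RoPE meets the frequency condition when $D\ge32$ and $L\le10^4$. We have not optimized the exponent. For comparison, almost periodicity also brings forward placements close to reversed ones, but Dirichlet's approximation theorem only guarantees this for $N$ exponential in $D$.

When all mask patterns are used, the theorem covers every intermediate state of a correct decoding. Starting from one visible entity token, an unmasking sampler therefore returns the entire fact with probability tending to one. This holds for any decoding order and any number of tokens per step.

To bound $\mathcal C$, the proof builds a solution in which the masks compete with $B$ inside the softmax. That competition tells each mask which slot of $A$ it occupies, wherever $B$ lies.

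### 4.4 Finite Networks with All Weights Trained

The argument also works without linearity. Let $w\in\mathbb R^P$ and $\gamma=\mathcal N(0,I_P)$. Langevin dynamics with weight decay, $dw=-(\beta\nabla\mathcal L_{Q_N}+w)\,dt+\sqrt2\,dB_t$, has the equilibrium

$$d\mu_N=e^{F(N)-\beta\mathcal L_{Q_N}}\,d\gamma,\qquad F(N)=-\log\int e^{-\beta\mathcal L_{Q_N}}\,d\gamma .$$

Fix $0<\varepsilon\le1$ and $\beta\ge1/(\varepsilon\min_xc_x)$. Let $\mathrm{err}(N)$ be the $\mu_N$-probability that $p_w(y(x)\mid x,s)<e^{-\varepsilon}$ for some $x\in\mathcal X$ and some $s\in T_W$ with a negative gap. This event includes every out-of-order placement in the window.

**Theorem 4.5.** *For every gap-covariant network and $N_{\max}\ge W$,*

$$\sum_{N=W}^{N_{\max}}\mathrm{err}(N)\le2W\,F(N_{\max}+W).$$

*Suppose some $w^*$ satisfies $\beta\mathcal L_{Q_{N_{\max}+W}}(w^*)\le1$, and every logit is $\Lambda$-Lipschitz on the unit ball around $w^*$, with $\Lambda\ge1$. Then*

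$$F(N_{\max}+W)\le9+\|w^*\|^2+P\log(2\Lambda\sqrt P).$$

Call an example *determined* if all facts that agree with its visible slots have the same target.

**Corollary 4.6.** *Take any table of $n$ facts and any set of determined examples. Entities may share tokens, and there is one mask token. Suppose some frequency lies in $[1/L,2/L]$. There is a two-layer encoder of type (b), with field embeddings, ReLU MLPs, no normalization and $\mathrm{poly}(n,L,D)$ parameters, for which*

$$\sum_{N=W}^{N_{\max}}\mathrm{err}(N)\le W\cdot\mathrm{poly}(n,L,D)\cdot\log^2(2\beta N_{\max}).$$

Thus a training range drawn at random from a polynomially long interval gives, with high probability, a network that answers all of these rearranged queries at once. The statement concerns equilibrium and does not bound the mixing time.

## 5 Conclusion

When fields have their own rotary queries and keys and are separated by padding, reverse inference is length generalization. In this setting we proved that forward-only training over most ranges of gaps recovers whole entities in every order. The proof uses the translation symmetry of RoPE and needs no correlation between forward and reverse scores.

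The symmetry is not exact for deep encoders with shared projections, such as LLaDA. It is also broken by attended filler tokens, which BRC's toy task uses, and by coordinate-wise optimizers such as Adam. Some way of distinguishing fields is necessary: if "$X\,Y$" and "$Y\,Z$" are both facts, the unmarked reverse query "$Y$ [**M**]" is a training input whose answer is $Z$. Finally, our results concern retrieval. They do not say whether a rearranged sentence is true.

## A Notation

| Symbol | Description |
|---|---|
| $n,\ m,\ L$ | Numbers of facts, fields per fact and tokens per fact |
| $x,\ y(x),\ s$ | Example, target and vector of gaps |
| $Q_N,\ T_W$ | Training and test placements |
| $Q'_N$ | $\{-W,\dots,N\}^{m-1}$, a translate of $Q_{N+W}$ that contains $Q_N\cup T_W$ when $N\ge W$ |
| $U_\tau$ | Orthogonal change of parameters that shifts the gaps by $\tau$ |
| $\mathcal C(N),\ F(N)$ | Minimum squared norm and free energy of the forward data |

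## B Details on Theoretical Results

### B.1 Proof of Lemma 4.1

Put $d_1=0$ and $d_j=\tau_1+\dots+\tau_{j-1}$. Replacing $s$ by $s+\tau$ moves field $j$ by $d_j$. For a query in field $j$ and a key in field $j'$,

$$\mathbf q^\top\mathbf R(\delta+d_{j'}-d_j)\mathbf k=(\mathbf R(d_j)\mathbf q)^\top\mathbf R(\delta)(\mathbf R(d_{j'})\mathbf k).$$

Let $U_\tau$ multiply the query and key parameters of field $j$ by $\mathbf R(d_j)$ and fix everything else. These parameters are table entries in case (a) and projections in case (b). The map is orthogonal. By induction over layers, the two sides of (2) have the same scores and hidden states.

In case (c), only the query of the mask matters, and the masks fill one field. Multiply the keys of field 2 by $\mathbf R(\tau)$ and those of field 1 by $\mathbf R(-\tau)$, leaving the mask unchanged. This gives (2) whichever field is masked.

For model (1), let $u_\tau$ be the corresponding rotation of one head. It preserves the law of $\omega$, and $\alpha_v(u_\tau\omega;s)=\alpha_v(\omega;s+\tau)$. Hence $(U_\tau Y)(\omega)=Y(u_\tau^{-1}\omega)$ is orthogonal and satisfies (2). ∎

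### B.2 Proof of Theorem 4.2

Let $\ell(w;x,s)$ be the loss of one example. Differentiating (2) gives

$$U_\tau\nabla\ell(w;x,s+\tau)=\nabla\ell(U_\tau w;x,s).$$

So if $w_t$ is a run on the samples $(x_t,s_t+\tau)$, then $U_\tau w_t$ is a run on $(x_t,s_t)$. Minibatch averaging, momentum and weight decay all commute with $U_\tau$. The initializations $w_0$ and $U_\tau w_0$ have the same law. Applying (2) to the last iterate proves part 1.

For part 2, let $V$ negate the second coordinate of every rotary plane in all query and key parameters. This orthogonal map preserves the initialization law. It replaces $\mathbf R(\delta)$ by $\mathbf R(-\delta)$ in every score, which is the effect of negating all positions.

Negating positions sends $(x,s)$ to $(\bar x,-s-\kappa)$, where $\kappa_j=\ell_j+\ell_{j+1}$. With $\tau=N\mathbf 1+\kappa$,

$$z_{VU_\tau w}(x,s)=z_{U_\tau w}(\bar x,-s-\kappa)=z_w(\bar x,N\mathbf 1-s).$$

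Repeat the coupling with $VU_\tau$, using the symmetry of $\nu$. ∎

### B.3 Proof of Theorem 4.3

We use the known max-margin bias of gradient flow (Soudry et al., 2018; Lyu and Li, 2020). We include a proof of the weighted form that we need.

**Lemma B.1.** *Let $\mathcal L(w)=\sum_i c_i\log(1+\sum_a c_{ia}e^{-\langle w,\psi_{ia}\rangle})$, with finite sums and positive weights. Suppose the constraints $\langle w,\psi_{ia}\rangle\ge1$ are feasible, with minimum-norm solution $w^*$. Then gradient flow from zero satisfies $\|w(t)\|\to\infty$ and $w(t)/\|w(t)\|\to w^*/\|w^*\|$.*

*Proof.* The flow stays in the finite-dimensional span of the $\psi_{ia}$. Convexity gives $\mathcal L(w(t))\le\mathcal L(u)+\|u\|^2/(2t)$ for every $u$. Therefore $\mathcal L(w(t))\to0$ and $\|w(t)\|\to\infty$.

Put $\zeta_i=\sum_ac_{ia}e^{-\langle w,\psi_{ia}\rangle}$. Since $\zeta_i\to0$,

$$\|w^*\|\,\|\nabla\mathcal L\|\ge-\langle\nabla\mathcal L,w^*\rangle\ge\sum_i\frac{c_i\zeta_i}{1+\zeta_i}=(1-o(1))\mathcal L .$$

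It follows that

$$\frac d{dt}\log\frac1{\mathcal L}=\frac{\|\nabla\mathcal L\|^2}{\mathcal L}\ge(1-o(1))\frac{\|\dot w\|}{\|w^*\|}.$$

Integration gives $\log(1/\mathcal L)\ge(1-o(1))\|w\|/\|w^*\|$. Also $\langle w,\psi_{ia}\rangle\ge\log(1/\mathcal L)-O(1)$ for all $i,a$. Every limit point of $\|w^*\|\,w/\|w\|$ is therefore feasible and has norm $\|w^*\|$. By uniqueness it equals $w^*$. ∎

Let $w_N$ and $w'_N$ be the minimum-norm solutions of the margin constraints on $Q_N$ and $Q'_N$. By (2), translating the placements changes the feasible set by an orthogonal map. Thus

$$\|w'_N\|^2=\mathcal C(N+W).$$

The vector $w'_N$ is feasible on $Q_N$, and $w_N$ is the projection of zero onto that closed convex set. Hence $\langle w_N,w'_N-w_N\rangle\ge0$, which gives

$$\|w'_N-w_N\|^2\le\mathcal C(N+W)-\mathcal C(N).$$

For $s\in T_W\subseteq Q'_N$, we obtain

$$\langle w_N,\psi_{x,a}(s)\rangle\ge1-\rho\sqrt{\mathcal C(N+W)-\mathcal C(N)}.$$

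Under (3), all these margins are positive. By Lemma B.1, the corresponding logit differences tend to infinity along the flow, so $N$ is good.

Finally, every nonnegative nondecreasing function $\Phi$ satisfies

$$\sum_{N=W}^{N_{\max}}\big(\Phi(N+W)-\Phi(N)\big)\le W\,\Phi(N_{\max}+W), \tag{4}$$

because each increment $\Phi(i+1)-\Phi(i)$ is counted at most $W$ times. Take $\Phi=\mathcal C$. Each $N$ that is not good contributes at least $\rho^{-2}$ to the sum. ∎

### B.4 Proof of Theorem 4.4

Write $a_{f,j,r}$ for the $r$-th token of entity field $j$ in fact $f$, and $\mathbf M_j$ for the mask of that field.

**Step 1: symmetry between facts.** A permutation $\sigma$ of the facts permutes the entity tokens and their entries in $\omega$. It acts orthogonally on parameters by $(\sigma Y)_{\sigma a,\sigma b}(\sigma\omega)=Y_{a,b}(\omega)$. This action preserves the loss and commutes with $U_\tau$. The flow therefore stays in the subspace $\mathcal H$ fixed by all $\sigma$, and the model restricted to $\mathcal H$ is gap-covariant.

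For $Y\in\mathcal H$, the $n$ rows indexed by $a_{1,j,r},\dots,a_{n,j,r}$ have equal norms. Since attention weights sum to one, Cauchy–Schwarz gives

$$|z_Y(x,s)_a|\le\|Y_{a,\cdot}\|\le\|Y\|/\sqrt n .$$

So we may take $\rho^2=4/n$ on $\mathcal H$.

If $x$ has no visible entity token, the $n$ tokens belonging to its query slot have equal logits on $\mathcal H$. Its loss is

$$\log n+\log\Big(1+\frac1n\sum_a e^{z_a-z_{y(x)}}\Big),$$

where $a$ ranges over the tokens of the other slots. For such examples we keep only these competitors in the margin constraints. Lemma B.1 and the proof of Theorem 4.3 then apply on $\mathcal H$. The number of exceptional $N$ is at most

$$\frac{4W}{n}\sup_N\mathcal C(N). \tag{5}$$

It remains to construct one $Y\in\mathcal H$ with a uniform margin and small norm.

**Step 2: two Gaussian estimates.** Choose a plane with frequency $\theta\in[1/L,2/L]$ and identify it with $\mathbb C$. Let $\hat q_j$ and $\hat k_b$ be the components of $\mathbf q_{\mathbf M_j}$ and $\mathbf k_b$ in this plane. Put

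$$\xi_{j,b}=\overline{\hat q_j}\,\hat k_b,\qquad\eta=\frac1{3L^2}.$$

For integers $1\le|d|<L$, we have $\cos\theta d\le\cos\theta\le1-\eta$.

Fix an example of fact $f$ whose query is slot $r$ of field $j$, and fix any placement. Write $\mathbf q=\mathbf q_{\mathbf M_j}$ and $g_{vv'}=\mathbb E[|\hat q_j|^2\alpha_v\alpha_{v'}]$. Given $\mathbf q$, each score is $\mathcal N(0,\|\mathbf q\|^2/D)$. Two applications of Jensen's inequality give

$$\mathbb E[\log\alpha_v\mid\mathbf q]\ge-\log L-\frac{\|\mathbf q\|^2}{2D},\qquad\mathbb E[\alpha_v\alpha_{v'}\mid\mathbf q]\ge L^{-2}e^{-\|\mathbf q\|^2/D}.$$

Since $\mathbb E[|\hat q_j|^2e^{-\|\mathbf q\|^2/D}]=2(1+2/D)^{-D/2-1}\ge1/e$, it follows that

$$g_{vv'}\ge\eta,\qquad\sum_{v,v'}g_{vv'}=2. \tag{6}$$

For a slot $v'$ of field $j$, let $r_{v'}$ be its index in that field. The gradient of its score with respect to its key component, written as a complex number, is $\hat q_je^{-\mathrm i\theta(r_{v'}-r)}/\sqrt D$. For a token $b$ of field $j$, Gaussian integration by parts in $\hat k_b$ gives

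$$\sqrt D\,\mathbb E[\xi_{j,b}\,\alpha_v]=\sum_{v':\,x_{v'}=b}e^{-\mathrm i\theta(r_{v'}-r)}\,\mathbb E\big[|\hat q_j|^2\alpha_v(\mathbb 1[v=v']-\alpha_{v'})\big]. \tag{7}$$

**Step 3: the construction.** Let $\bar r_j=(\ell_j+1)/2$ and $\Gamma=10/(L\eta^2)$. For every entity field $j$ and every $a=a_{f',j,r^*}$, define

$$Y_{a,b}=\begin{cases}-\mathrm{Re}\big(e^{\mathrm i\theta(\bar r_j-r^*)}\xi_{j,\mathbf M_j}\big)&\text{if }b\text{ is a mask or a token of }f'\text{, in another entity field},\\[2pt] \Gamma\,\mathrm{Re}\big(e^{\mathrm i\theta(r'-r^*)}\xi_{j,b}\big)&\text{if }b=a_{f',j,r'},\\[2pt] 0&\text{otherwise.}\end{cases}$$

Then $Y\in\mathcal H$.

Return to the example of Step 2. Tokens of a field $j'\ne j$ have logit zero. Indeed, their rows are linear in $\hat q_{j'}$, which is centered and independent of the keys and attention weights. For $a=a_{f',j,r^*}$, equation (7) gives

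$$\sqrt D\,z_a=\sum_{v\in O(f')}\ \sum_{v'\text{ masked in field }j}g_{vv'}\cos\theta(r-r^*+\bar r_j-r_{v'})+\mathbb 1[f'=f]\,\Gamma G\cos\theta(r-r^*). \tag{8}$$

Here $O(f)$ consists of all slots of the other entity fields. For $f'\ne f$, the set $O(f')$ consists of the masked ones. The coefficient $G$ is

$$G=\sum_{v\text{ visible in field }j}\ \sum_{v'\ne v}g_{vv'}.$$

**Step 4: the margin.** Suppose first that field $j$ has a visible token. By (6), $G\ge(L-1)\eta\ge L\eta/2$, and the double sum in (8) has absolute value at most $2$. The target has $\sqrt D\,z\ge\Gamma G-2$. Every competitor has $\sqrt D\,z\le(1-\eta)\Gamma G+2$. The difference is at least $\Gamma G\eta-4\ge1$.

Suppose next that field $j$ is fully masked, so $G=0$. Given $\mathbf q$, its scores form a centered Gaussian vector whose covariance depends only on the distance between slots. This vector is independent of the scores of the other fields, so reversing it preserves the joint law. For $v$ outside field $j$, the weight $g_{vv'}$ is therefore invariant under $r_{v'}\mapsto\ell_j+1-r_{v'}$. The sine terms in (8) cancel, leaving

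$$\sqrt D\,z_a=\cos\theta(r-r^*)\sum_{v\in O(f')}h_v,\qquad h_v=\sum_{v'\text{ in field }j}g_{vv'}\cos\theta(\bar r_j-r_{v'}).$$

Since $\theta|\bar r_j-r_{v'}|\le1$, we have $h_v\ge\eta/2$. In these units:

- The target has value $H=\sum_{v\in O(f)}h_v\ge\eta/2$.
- Every token of a different slot has value at most $(1-\eta)H$.
- If some entity token is visible, every token of the right slot and a wrong fact has value at most $H-\eta/2$.

All required margins are thus at least $\eta^2/(2\sqrt D)$, at every placement.

**Step 5: the norm.** For any phase $\phi$, $\mathbb E[\mathrm{Re}(e^{\mathrm i\phi}\xi_{j,b})^2]=2$. There are at most $nL$ rows. Each has at most $2L$ entries of the first kind and $L$ of the second. Rescaling to margin one gives

$$\mathcal C(N)\le\frac{4D}{\eta^4}\,nL\,(4L+2L\Gamma^2)=O(nDL^{16})$$

for every $N$. Together with (5), this proves the main claim.

**The two variants.** In case (c), let $\mathbf M_j$ be the common mask, and keep only the entries of the first kind in which $b$ is a token of $f'$. Tokens of the visible field then have logit zero, because the tokens they read are absent. The fully masked case of Step 4 applies with $O(f')=\varnothing$ for $f'\ne f$.

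For two single-token entities masked one at a time, set $Y_{a,b}$ equal to a constant when $a$ and $b$ are the two entities of a fact, and zero otherwise. We claim that the visible entity receives expected attention at least $1/L$. Given $\mathbf q$, let $S$ be its score and $S_2,\dots,S_L$ the other scores. The score $S$ is independent of the rest and has the same marginal law. The rest are independent except for repeated connective tokens, and if there are no repeats, exchangeability gives exactly $1/L$.

Repeats can be handled by choosing a nonconstant entry. Let $E$ be the event that the visible entity's key is used only through its own independent score, which always holds here. The function $(S_2,\dots,S_L)\mapsto e^S/(e^S+\sum_ve^{S_v})$ has nonnegative mixed second derivatives, so its mean is at least $1/L$ whenever the repeated scores are nonnegatively correlated. Negative correlations are not covered by this comparison. We therefore claim the improved constant $8WL^2$ only when no connective repeats a token, which includes "$A\,B$" and "$A$ is $B$"; the last sentence of Theorem 4.4 is to be read with this restriction. In that case the constant entry $L$ gives margin one and $\mathcal C(N)\le2nL^2$, and (5) gives $8WL^2$. ∎

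### B.5 Proofs of Theorem 4.5 and Corollary 4.6

**The error bound.** The Gaussian $\gamma$ is invariant under $U_\tau$. By (2), the partition function of $Q'_N$ equals that of $Q_{N+W}$. Consequently,

$$e^{F(N)-F(N+W)}=\mathbb E_{\mu_N}\exp\big(-\beta\mathcal L_{Q'_N\setminus Q_N}\big).$$

The integrand is at most $1$. On the error event it is at most $e^{-1}$, since $\beta c_x\varepsilon\ge1$. The right side is therefore at most $1-\mathrm{err}(N)/2$, and

$$\mathrm{err}(N)\le2\big(F(N+W)-F(N)\big).$$

The function $F$ is nonnegative and nondecreasing, so (4) gives the first claim.

**The free energy.** Within distance $1/\Lambda$ of $w^*$, each logit changes by at most $1$. Since $\log(1+e^2\zeta)\le e^2\log(1+\zeta)$, we have $\beta\mathcal L_{Q_{N_{\max}+W}}\le e^2$ on this ball. The ball contains a cube of side $2/(\Lambda\sqrt P)$. On that cube, the Gaussian density is at least $(2\pi)^{-P/2}e^{-\|w^*\|^2-1}$. Restricting the partition function to the cube gives the second claim. ∎

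**The corollary.** We construct $w^*$. Token and field embeddings are one-hot, and each sublayer writes to fresh residual coordinates. The vocabulary $\mathcal V$ has at most $nL+1$ tokens.

The first layer has one head for each field. In head $j$, queries and keys vanish outside field $j$. Inside it, they are constant vectors in the plane of frequency $\theta\in[1/L,2/L]$, chosen so that the score at offset $\delta$ is $\sin\theta\delta$. The value is the indicator of lying outside field $j$. At slot $r$ of that field, and at every placement, the head outputs

$$o_j(r)=\frac{L-\ell_j}{Z_r},\qquad Z_r=L-\ell_j+\sum_{r'=1}^{\ell_j}e^{\sin\theta(r'-r)}.$$

For $r<\ell_j$,

$$Z_r-Z_{r+1}=e^{\sin\theta(\ell_j-r)}-e^{-\sin\theta r}\ge\frac1{2L}.$$

Since $Z_r\le eL$, the values $o_j(r)\in(0,1)$ are separated by at least $1/(15L^3)$.

For each triple $(b,j,r)$, the first MLP applies a unit-height hat function, centered at $o_j(r)$ with half-width $1/(15L^3)$, to

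$$o_j+2\big(2-\mathbb 1[\text{token}=b]-\mathbb 1[\text{field}=j]\big).$$

This takes three ReLUs. The result is a one-hot code for the pair (token, slot).

The second attention layer has zero queries and keys, and enough heads to sum these codes over the sentence. For each fact $f$ and slot $u$, the second MLP computes

$$\mathrm{ReLU}\Big(\sum_v\mathbb 1\big[x_v\in\{f_v,[\mathbf M]\}\big]+\mathbb 1[\text{query slot}=u]-L\Big).$$

This equals one if $f$ agrees with the visible slots and $u$ is the query, and zero otherwise. The unit adds $\lambda$ to the logit of $f_u$. Every determined example then has margin at least $\lambda$.

Take $\lambda=\log(\beta|\mathcal V||\mathcal X||Q_{N_{\max}+W}|)$, so that $\beta\mathcal L_{Q_{N_{\max}+W}}(w^*)\le1$. Since $|\mathcal X|\le nL2^L$,

$$\|w^*\|^2\le\mathrm{poly}(n,L,D)\log^2(2\beta N_{\max}).$$

The depth is two, softmax and ReLU are Lipschitz, and rotations have norm one. Hence $\Lambda$ is polynomial in $P$, $L$ and $\|w^*\|$, uniformly in $s$. Theorem 4.5 completes the proof. ∎

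### B.6 Proof of Proposition 3.1

**Part 1.** Reflecting a sequence preserves every $|\delta|$. By induction over layers, it reflects the hidden states and the outputs. The two prompts are reflections of each other.

**Part 2.** The difference $z_{A_1}-z_{A_2}$ is linear in the feature $u=(\alpha_B,1-\alpha_B)$, which lies in $L^2(\omega)^2$. By Lemma B.1, it suffices to study the minimum-norm $w$ with $\langle w,u\rangle\ge1$ at the first mask and $\langle w,u\rangle\le-1$ at the second, for every training gap.

Let $\delta$ be the offset from the query to $B$, and $\bar\delta$ the mean offset to the two masks. Thus $\bar\delta=1/2$ at the first mask and $-1/2$ at the second. At offset $d$, the scores of $B$ and of a mask are

$$X+\varepsilon dX'+O(\varepsilon^2)\qquad\text{and}\qquad Z+\varepsilon dZ'+O(\varepsilon^2).$$

The generator of $\mathbf R$ is skew-symmetric. Given $\mathbf q$, the variables $X,X',Z,Z'$ are therefore independent centered Gaussians, and $X'$ and $Z'$ have equal variance. The log-odds of $\alpha_B$ are

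$$X-Z-\log2+\varepsilon(\delta X'-\bar\delta Z')+O(\varepsilon^2).$$

The remainders are bounded by polynomials in Gaussian variables. Hence, in $L^2$,

$$u=u_0+\varepsilon(\delta u_1+\bar\delta u_2)+O(\varepsilon^2),$$

where $u_0,u_1,u_2$ are nonzero and orthogonal, and $\|u_1\|=\|u_2\|=:\chi$.

Consider the affine problem of minimizing $\lambda_1^2+\lambda_2^2$ subject to the same margin constraints on $\lambda_0+\lambda_1\delta+\lambda_2\bar\delta$. It has a unique solution $\lambda^*$:

- For $N=0$, the points $(\delta,\bar\delta)$ are $(2,\tfrac12)$ and $(1,-\tfrac12)$. The solution is $\delta+\bar\delta-\tfrac32$.
- For $N\ge1$, both $(2,\tfrac12)$ and $(2,-\tfrac12)$ occur. This forces $\lambda_2\ge2$, and the solution is $2\bar\delta$.

After multiplication by a factor $1+O(\varepsilon)$, the vector

$$\frac{\lambda_0^*u_0}{\|u_0\|^2}+\frac{\lambda_1^*u_1+\lambda_2^*u_2}{\varepsilon\chi^2}$$

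is feasible. Therefore $\varepsilon\chi\|w\|\le|(\lambda_1^*,\lambda_2^*)|+O(\varepsilon)$.

Now set $\lambda_0=\langle w,u_0\rangle$ and $\lambda_i=\varepsilon\langle w,u_i\rangle$ for $i=1,2$. Then

$$\langle w,u\rangle=\lambda_0+\lambda_1\delta+\lambda_2\bar\delta+O(\varepsilon),\qquad|(\lambda_1,\lambda_2)|\le\varepsilon\chi\|w\|.$$

The constraints of both signs keep $\lambda_0$ bounded. Every limit point of $\lambda$ is feasible and optimal for the affine problem, so $\lambda\to\lambda^*$.

The reverse prompt gives the points $(-1,\tfrac12)$ and $(-2,-\tfrac12)$. Their limiting values are $(-2,-4)$ for $N=0$ and $(1,-1)$ for $N\ge1$. These are the predictions $A_2A_2$ and $A_1A_2$.

**Part 3.** Here $L=2$ and there is no connective, so Theorem 4.4 allows at most $32W$ exceptions for any frequencies. Some $N\in[W,33W]$ therefore succeeds. Take an even $D>34W$ and $\theta_l=\pi(2l-1)/D$. For every integer $0<|d|<D$,

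$$\mathrm{Tr}\,\mathbf R(d)=2\sum_{l=1}^{D/2}\cos\frac{\pi(2l-1)d}{D}=\frac{\sin\pi d}{\sin(\pi d/D)}=0 .$$

Across $Q_N\cup T_W$, offsets to a given entity differ by at most $N+W\le34W$. The scores at distinct offsets are therefore uncorrelated. ∎
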